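# A Nearly Optimal Method for Lipschitz Quasimonotone Mixed Variational Inequalities on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mixed variational inequality $\langle Tu^*,v-u^*\rangle+\varphi(v)-\varphi(u^*)\ge 0$ in a real Hilbert space. The function $\varphi$ is proper, convex, and lower semicontinuous, its domain has diameter at most $D$, and $T$ is quasimonotone and $L$-Lipschitz on that domain. No condition links $T$ to $\varphi$, so a Minty solution need not exist. Put $\kappa=LD^2/\varepsilon$. We give a deterministic method that finds an $\varepsilon$-solution with $O(\kappa^2)$ evaluations of $T$, up to logarithmic factors, provided that convex subproblems involving only $\varphi$ are solved exactly. In infinite dimensions no deterministic method has a smaller exponent. In the same setting, if $\partial\varphi$ is replaced by a general maximal monotone operator, deterministic methods need $\exp(c\kappa^{1/4})$ evaluations in the worst case.

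## 1. Introduction

Let $H$ be a real Hilbert space, let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous, and write $K=\operatorname{dom}\varphi$. For an operator $T:K\to H$, the *mixed variational inequality* (MVI) asks for $u^*\in K$ such that
$$\langle Tu^*,v-u^*\rangle+\varphi(v)-\varphi(u^*)\ge 0,\qquad \forall v\in K. \tag{1.1}$$
We call $u\in K$ an *$\varepsilon$-solution* if
$$G_\varphi(u):=\sup_{v\in K}\{\langle Tu,u-v\rangle+\varphi(u)-\varphi(v)\}\le\varepsilon. \tag{1.2}$$
When $\varphi$ is an indicator function, (1.1) is the classical variational inequality (VI).

Recall from [1] that $T$ is *quasimonotone* if
$$\langle Tx,y-x\rangle>0\ \Longrightarrow\ \langle Ty,y-x\rangle\ge 0,\qquad x,y\in K, \tag{1.3}$$
and *pseudomonotone* if the same conclusion follows from $\langle Tx,y-x\rangle\ge0$. Gradients of quasiconvex functions are quasimonotone, and so are products of a nonnegative function and a monotone operator.

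Lu, Xu, and Yin [2] examined two methods for (1.1). For the implicit method of Wang, Yang, and He [3], they proved weak convergence when $T$ is monotone and weak-to-strong continuous. For a scheme from Noor's paper on quasimonotone mixed inequalities [4], they showed that the announced convergence theorem is false. Their counterexample leaves the underlying question open: can a mixed inequality be solved efficiently when $T$ is only quasimonotone?

The difficulty is that quasimonotonicity does not survive addition. Indeed, if $T+p$ is quasimonotone for every constant vector $p$, then $T$ is monotone [5]. The usual analysis of nonmonotone problems therefore rests on the *Minty condition*, which requires a point $u^*\in K$ with
$$\langle Tv,v-u^*\rangle+\varphi(v)-\varphi(u^*)\ge0,\qquad\forall v\in K. \tag{1.4}$$
For classical VIs this condition underlies the projection methods of [6, 7] and the ellipsoid method of [8]. It also underlies the $O(\varepsilon^{-2})$ bound of Dang and Lan [9] for Korpelevich's extragradient method [10], which is the closest precedent for our estimate. A small violation of the condition is allowed in [11].

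Condition (1.4) can fail for a pseudomonotone $T$ and a linear $\varphi$ on a disc (Example 4.1). Without any structure the problem is hard. Approximating Brouwer fixed points takes exponentially many evaluations [12], and in infinite dimensions a Lipschitz self-map of a ball need not have approximate fixed points [13].

We work under the following hypothesis alone.

**(H)** The set $K$ has diameter at most $D$, and $T:K\to H$ is quasimonotone and $L$-Lipschitz.

The constants $L,D>0$ and the function $\varphi$ are known. We count evaluations of $T$ and assume that convex problems built from $\varphi$ and known quadratic functions are solved exactly. Fix $u^0\in K$ and $0<\varepsilon\le LD^2$, and put
$$\kappa=\frac{LD^2}{\varepsilon},\qquad M=1+\frac{\|Tu^0\|}{LD}. \tag{1.5}$$
We prove three results.

(i) Under (H), an $\varepsilon$-solution exists and can be found with $O(\kappa^2\ln^4(2\kappa M))$ evaluations, whatever the dimension of $H$ (Theorem 2.7).

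(ii) If $\dim H=\infty$, every deterministic method needs $\Omega(\kappa^2/\ln^2\kappa)$ evaluations on some problem satisfying (H) (Theorem 3.2).

(iii) If $\dim H=\infty$ and $\partial\varphi$ is replaced by the sum of a known monotone linear operator and the normal cone of a ball, every deterministic method needs $\exp(\Omega(\kappa^{1/4}))$ evaluations in the worst case (Theorem 3.3).

The main result is (i). To our knowledge, no polynomial bound was previously available under (H). Since the example in (ii) is a classical VI, an arbitrary convex term costs only logarithmic factors in the worst case. By (iii), this fact is specific to subdifferentials.

The method solves classical VIs on slowly expanding sublevel sets. It combines the Leray–Schauder homotopy $0\in\lambda T+\partial\varphi$, the parametrization by levels used in convex optimization [14], and proximal steps [15].

## 2. A Rising Level Method

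Assume (H). Replacing $T$ by $T(D\,\cdot)/(LD)$ and $\varphi$ by $\varphi(D\,\cdot)/(LD^2)$, we may take $L=D=1$ and $\varepsilon=1/\kappa$. Then $\|Tx\|\le M$ on $K$, and
$$|\langle Ty,x-y\rangle-\langle Ty',x-y'\rangle|\le 2M\|y-y'\|,\qquad x,y,y'\in K. \tag{2.1}$$
Set
$$\sigma=\frac{\varepsilon}{32},\qquad r=\frac{\sigma^2}{8M},\qquad \delta=\frac{\sigma}{6}\Big(\frac{\sigma r^2}{32M}\Big)^2,\qquad \Lambda=\ln\frac M\sigma. \tag{2.2}$$
Thus $\delta\le10^{-7}\sigma^{11}M^{-6}$ and $\ln(1/\delta)=O(\Lambda)$. For $y\in K$ let
$$W(y)=\sup_{x\in K}|\langle Ty,x-y\rangle|.$$

Call $\Phi$ *admissible with modulus $m\in[\sigma,2]$* if it is the sum of $\varphi$, $\frac m2\|\cdot\|^2$, and a continuous affine function, and if $\min\Phi\le0$. The set $S(\Phi)=\{\Phi\le0\}$ is then a nonempty closed convex subset of $K$. We define $G_\Phi$ as in (1.2). A *contact point* of $\Phi$ is a point $y$ such that
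$$\Phi(y)=0,\qquad 0\in\lambda Ty+\partial\Phi(y)\quad\text{for some }\lambda\in[0,1]. \tag{2.3}$$

We first collect the basic properties of contact points.

**Proposition 2.1.** *Let $y$ be a contact point of an admissible $\Phi$ with modulus $m$.*

(a) *If $x\in K$ and either $x=y$ or $\Phi(x)<\frac m2\|x-y\|^2$, then*
$$\langle Ty,x-y\rangle\ge-\Phi(x)+\tfrac m2\|x-y\|^2. \tag{2.4}$$
*In particular, (2.4) holds on $S(\Phi)$, and $\min\Phi\ge-M$.*

(b) $G_\Phi(y)\le W(y)$.

(c) *If $y'$ is a contact point of an admissible $\Phi'$ with modulus $m'$, then*
$$\Phi(y')\ge\tfrac m2\|y-y'\|^2\quad\text{or}\quad\Phi'(y)\ge\tfrac{m'}2\|y-y'\|^2.$$

*Proof.* Strong convexity gives $\lambda\langle Ty,x-y\rangle\ge-\Phi(x)+\frac m2\|x-y\|^2$ for all $x\in K$. When the right side is positive, the factor $\lambda$ can be dropped, which proves (a). The same inequality gives $\langle Ty,y-x\rangle-\Phi(x)\le(1-\lambda)\langle Ty,y-x\rangle$, hence (b). If both inequalities in (c) failed, (a) would give $\langle Ty,y'-y\rangle>0$ and $\langle Ty',y-y'\rangle>0$, contrary to (1.3). □

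The next lemma is a quantitative form of (1.3). It is related to the fact that the derivative of a smooth quasimonotone map is positive semidefinite on the hyperplane orthogonal to a nonzero value of the map [16].

**Lemma 2.2.** *Let $0<\alpha\le1$ and let $x,y\in K$ satisfy $4\|x-y\|\le W(y)$. Then*
$$\langle Ty,x-y\rangle\ge\alpha\|x-y\|^2\ \Longrightarrow\ \langle Tx,x-y\rangle\ge\tfrac\alpha8\|x-y\|^2.$$

*Proof.* We may assume $h=x-y\ne0$. Choose $b\in K$ such that $e=b-y$ satisfies $A:=|\langle Ty,e\rangle|\ge3\|h\|$, and put $\theta=\alpha\|h\|^2/(2A)$. Then $\|e\|\le1$, $\theta\le\|h\|/6\le1/6$, and $\langle Ty,h\rangle\ge2\theta A$.

Suppose first that $\langle Ty,e\rangle=A$. The point $y'=y+\theta e$ lies in $K$, and
$$\langle Ty',x-y'\rangle\ge\langle Ty,h-\theta e\rangle-\theta\|h-\theta e\|\ge\theta A-\tfrac76\theta\|h\|>0.$$
By (1.3), $\langle Tx,h-\theta e\rangle\ge0$. Hence $\langle Tx,h\rangle\ge\theta(A-\|h\|)\ge\frac\alpha3\|h\|^2$.

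Suppose next that $\langle Ty,e\rangle=-A$. Put $x'=x+\theta(b-x)$ and $h'=x'-y=(1-\theta)h+\theta e$. Then $\langle Ty,h'\rangle\ge(1-2\theta)\theta A>0$, so $\langle Tx',h'\rangle\ge0$. Since $\|x'-x\|\le\theta$ and $\|h'\|\le\frac76\|h\|$, we get $\langle Tx,h'\rangle\ge-\frac76\theta\|h\|$. Therefore
$$(1-\theta)\langle Tx,h\rangle=\langle Tx,h'\rangle-\theta\langle Tx,e\rangle\ge\theta\big(A-\tfrac{13}6\|h\|\big)\ge\tfrac5{36}\alpha\|h\|^2.\qquad\square$$

We shall use the following case of a theorem of Aussel and Hadjisavvas [17]: *if $C\subset H$ is nonempty, bounded, closed, and convex, and $T:C\to H$ is continuous and quasimonotone, then some $y\in C$ satisfies $\langle Ty,x-y\rangle\ge0$ for all $x\in C$.* It allows us to show that a contact point persists under perturbation unless it is nearly a solution.

**Lemma 2.3.** *Let $\Phi,\Phi'$ be admissible with $|\Phi-\Phi'|\le3\delta$ on $K$. If $\Phi$ has a contact point $y$ with $G_\Phi(y)>\sigma^2$, then $\Phi'$ has a contact point $y'$ with $\|y'-y\|\le r$.*

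*Proof.* There is a point $\tilde y\in S(\Phi')$ with
$$\|\tilde y-y\|\le\sqrt{6\delta/\sigma}=\frac{\sigma r^2}{32M}.$$
If $\Phi'(y)\le0$, take $\tilde y=y$. Otherwise take a zero $\tilde y$ of $\Phi'$ on the segment from $y$ to the minimizer of $\Phi'$. This point minimizes $\Phi'$ on $[\tilde y,y]$, so $\frac\sigma2\|y-\tilde y\|^2\le\Phi'(y)\le3\delta$.

Let $y'$ solve the VI for $T$ on $S(\Phi')\cap\{x:\|x-y\|\le2r\}$, and suppose that $\|y'-y\|>r$. Since $\Phi(y')\le3\delta\le\sigma r^2/4$, inequality (2.4) gives $\langle Ty,y'-y\rangle\ge\frac\sigma4\|y'-y\|^2$. Also $W(y)>\sigma^2\ge8r$ by Proposition 2.1(b). Lemma 2.2 then yields the contradiction
$$\frac{\sigma r^2}{32}<\langle Ty',y'-y\rangle\le\langle Ty',\tilde y-y\rangle\le\frac{\sigma r^2}{32}.$$
Thus $\|y'-y\|\le r$. The ball constraint is inactive, so $y'$ solves the VI on $S(\Phi')$.

If $\min\Phi'=0$, then $y'$ is a contact point with $\lambda=0$. Otherwise Slater's condition provides $\mu\ge0$ with $\mu\Phi'(y')=0$ and
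$$\langle Ty',x-y'\rangle+\mu\Phi'(x)\ge0,\qquad x\in K. \tag{2.5}$$
Suppose that $\mu<1$. When $\Phi(x)>0$, (2.1) and (2.5) give
$$\langle Ty,y-x\rangle-\Phi(x)\le2Mr+3\delta\le\sigma^2.$$
When $\Phi(x)\le0$, the left side is nonpositive by (2.4). This contradicts $G_\Phi(y)>\sigma^2$. Hence $\mu\ge1$, and $y'$ is a contact point with $\lambda=1/\mu$. □

Contact points are computed locally by the extragradient method [10].

**Procedure A$(\Phi,v)$.** Let $\Phi$ be admissible with modulus $m$, and write $S=S(\Phi)$. Starting from $x=P_Sv$, perform $\lceil\frac{64}m\ln\frac{3M}{\sigma\delta}\rceil$ steps
$$\bar x=P_S\big(x-\tfrac12Tx\big),\qquad x^+=P_S\big(x-\tfrac12T\bar x\big). \tag{2.6}$$
For the final iterate $x$, let $\hat y$ minimize $\langle Tx,\cdot\rangle+\Phi$ on $S$. The call *succeeds*, with output $\hat y$, if
$$|\Phi(\hat y)|+\|x-\hat y\|\le\delta. \tag{2.7}$$
Otherwise it *fails*.

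**Lemma 2.4.** *Procedure A uses $O(\Lambda/m)$ evaluations of $T$ and has the following properties.*

(a) *If it succeeds, its output is a contact point of $\Phi+\ell$ for a known continuous affine function $\ell$ with $|\ell|\le\delta$ on $K$.*

(b) *It succeeds if $\Phi$ has a contact point $y$ with $6\|v-y\|\le W(y)$.*

*Proof.* (a) We have $0\in\lambda Tx+\partial\Phi(\hat y)$ for some $\lambda\in[0,1]$. Here $\lambda=0$ if $\min\Phi=0$, and otherwise $\lambda=1/(1+\mu)$, where $\mu$ is a multiplier of the constraint $\Phi\le0$. Take
$$\ell=-\Phi(\hat y)+\lambda\langle Tx-T\hat y,\cdot-\hat y\rangle.$$

(b) The two projection inequalities in (2.6) give the standard estimate
$$\begin{aligned}\|x^+-y\|^2&\le\|x-y\|^2-\|x-\bar x\|^2-\|x^+-\bar x\|^2+\langle Tx-T\bar x,x^+-\bar x\rangle-\langle T\bar x,\bar x-y\rangle\\&\le\|x-y\|^2-\tfrac34\|x-\bar x\|^2-\langle T\bar x,\bar x-y\rangle.\end{aligned}$$
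By (2.4), $y=P_S(y-\frac12Ty)$, so $\|\bar x-y\|\le\frac32\|x-y\|$. If $6\|x-y\|\le W(y)$, then (2.4) and Lemma 2.2 give $\langle T\bar x,\bar x-y\rangle\ge\frac m{16}\|\bar x-y\|^2$. Consequently,
$$\|x^+-y\|^2\le\big(1-\tfrac m{32}\big)\|x-y\|^2.$$
By induction this holds at every step, and the final iterate satisfies $\|x-y\|\le\sigma\delta/(3M)$.

By (2.4) again, $y$ minimizes $\langle Ty,\cdot\rangle+\Phi$ on $S$, and $0\le-\Phi(\hat y)\le M\|\hat y-y\|$. Strong convexity gives $\|\hat y-y\|\le\|x-y\|/m$. The left side of (2.7) is therefore at most $(3M/\sigma)\|x-y\|\le\delta$. □

We now describe the method. It runs in stages. Each stage begins with an admissible function $\psi$ of modulus $\sigma$ and a contact point $z$ of $\psi$. Initially $\psi$ is $\varphi+\frac\sigma2\|\cdot-u^0\|^2$ minus its minimum value, and $z$ is the minimizer. The parameters of a stage are
$$d=-\min\psi,\qquad w=\sigma+\frac d{30},\qquad\beta=\frac\sigma w,\qquad\Delta=\frac{\sigma w}8. \tag{2.8}$$

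Two conventions apply throughout.

*Stopping rule.* The initial point $z$ and every output of Procedure A are tested, at the cost of one evaluation each. The whole method stops as soon as a tested point satisfies $G_\varphi\le32\sigma$.

*Bisection.* Given an interval whose left end is a success and whose right end is a failure, we test the midpoint and keep the half that has the same property. We continue until the length is at most $\delta$. The successes need not form an interval.

The next procedure tries to raise the level from $0$ to $s$. The new contact point may be at distance of order $\sqrt w$ from $z$, whereas Procedure A is guaranteed to work only at distances of order $w$. When a call fails, we use the segment back to $z$ to find a direction of progress.

**Procedure B$(s)$, for $0<s\le\Delta$.** Let $P$ be the projection onto $\{\psi\le s\}$, and set $v=z$. If $w<1$, repeat Steps 1 and 2 a total of $n=\lceil\frac4w\ln\frac1w\rceil$ times.

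*Step 1.* For $\theta\in[0,1]$ define
$$v_\theta=z+\theta(v-z),\qquad\Phi_\theta=\psi-\theta s+\tfrac\beta2\|\cdot-v_\theta\|^2. \tag{2.9}$$
Call A$(\Phi_1,v)$. If it succeeds with output $y$, replace $v$ by $Py$ and skip Step 2.

*Step 2.* Bisect $[0,1]$ using the calls A$(\Phi_\theta,v_\theta)$, counting $\theta=0$ as a success with output $z$ and $\ell=0$. Let $\theta$ be the final left end, let $y$ be its output, and put $q=y-v_\theta$. Replace $v$ by
$$P\Big(v+\frac w4\,\frac q{\|q\|}\Big).$$

Finally, whether or not $w<1$, call A$(\psi-s,v)$ and return its result.

The functions $\Phi_\theta$ are admissible with modulus $\sigma+\beta\le2$, because convexity gives $\Phi_\theta(v_\theta)\le0$. Also, $z$ is a contact point of $\Phi_0$.

**The method.** In each stage call B$(\Delta)$. If it succeeds with output $y$ and affine function $\ell$, begin a new stage with
$$\psi^+=\psi-\Delta+\ell,\qquad z^+=y. \tag{2.10}$$
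If it fails, bisect $[0,\Delta]$ using the calls B$(s)$, counting $s=0$ as a success with output $z$ and $\ell=0$. We shall see that the stopping rule is met before this bisection ends.

Proposition 2.1(a) gives $0\le d\le M$ in every stage, so $\sigma\le w\le M$. After a completed stage,
$$d^+\ge d+\Delta-\delta\ge d+\frac{\sigma w}{16},\qquad w^+\ge\Big(1+\frac\sigma{480}\Big)w. \tag{2.11}$$
Hence there are $O(\Lambda/\sigma)$ stages. More crudely, at most $16M/\sigma^2$ stages are completed. It follows that in every stage
$$\psi=\varphi+\tfrac\sigma2\|\cdot-u^0\|^2+\text{constant}+\ell_0, \tag{2.12}$$
where $\ell_0$ is affine and $|\ell_0|\le\sigma/4$ on $K$.

**Lemma 2.5.** *In any stage, let $y$ be a contact point of*
$$\Phi=\psi-t+\tfrac b2\|\cdot-v\|^2+\ell,$$
*where $t\ge0$, $v\in K$, $0\le b\le1$, $b\|y-v\|\le\sigma$, and $\ell$ is continuous and affine with $|\ell|\le\delta$ on $K$. Suppose that $G_\varphi(y)>32\sigma$. Then every admissible $\Phi'$ with $|\Phi'-\Phi|\le3\delta$ on $K$ has a contact point $y'$ such that $\|y'-y\|\le r$ and $W(y')\ge12w$.*

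*Proof.* Write $\Phi=\varphi+h$ with $h$ quadratic, and put $p=\nabla h(y)$. By (2.12), $|\langle p,x-y\rangle|\le3\sigma$ for $x\in K$. Choose $x\in K$ with $\langle Ty,y-x\rangle+\varphi(y)-\varphi(x)>32\sigma$. Using the point $y+\sigma(x-y)$ in the supremum that defines $G_\Phi(y)$, we obtain
$$G_\Phi(y)\ge32\sigma^2-3\sigma^2-\sigma^2>\sigma^2.$$
Lemma 2.3 now provides $y'$.

It remains to estimate $W$. Since $-\lambda Ty-p\in\partial\varphi(y)$, we have $G_\varphi(y)\le W(y)+3\sigma$, so $W(y)>29\sigma$. Moreover, $\psi(y)\ge-\sigma/2-\delta$ and $-\lambda Ty-b(y-v)-\nabla\ell\in\partial\psi(y)$. Hence
$$-d\ge\psi(y)-W(y)-\sigma-2\delta\ge-W(y)-2\sigma.$$
It follows that $13w\le14\sigma+W(y)/2\le W(y)$. By (2.1), $W(y')\ge13w-2Mr\ge12w$. □

**Lemma 2.6.** *Consider a call B$(s)$ during which the stopping rule is not met.*

(a) *In Step 2 we always have $\|q\|\ge w$. In particular, the procedure is well defined.*

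(b) *If $\psi-s$ has a contact point $z'$ with $W(z')\ge6w$, then the call succeeds.*

*Proof.* (a) Let $[\theta,\theta']$ be the final interval of the bisection. The point $y$ is a contact point of $\Phi_\theta+\ell$, and $G_\varphi(y)>32\sigma$. On $K$ we have
$$|\Phi_{\theta'}-\Phi_\theta-\ell|\le(s+\beta)\delta+\delta\le3\delta.$$
If $\|q\|<w$, Lemma 2.5 applies with $b=\beta$. It gives a contact point $y'$ of $\Phi_{\theta'}$ with
$$\|y'-v_{\theta'}\|\le r+w+\delta\le2w\le W(y')/6.$$
By Lemma 2.4(b), the call at $\theta'$ would have succeeded, a contradiction.

(b) By Lemma 2.4(b), it suffices to show that $\|v-z'\|\le w$ before the final call. This is clear if $w\ge1$, so assume $w<1$. Put $E=\|v-z'\|^2$, and let $E^+$ be its value after one round. Proposition 2.1(c), applied to $z$ and $z'$, shows that initially $E\le2s/\sigma\le w/4$.

Suppose that the call in Step 1 succeeds. Its output $y$ is a contact point of $\Phi_1+\ell$, and
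$$\psi(y)-s\le\delta,\qquad(\Phi_1+\ell)(z')\le\tfrac\beta2E+\delta.$$
Whichever alternative of Proposition 2.1(c) holds for $y$ and $z'$, we get
$$E^+\le\|y-z'\|^2\le\frac{\beta}{\beta+\sigma}E+\frac{2\delta}\sigma\le\Big(1-\frac w2\Big)E+\frac{w^3}8. \tag{2.13}$$

Suppose instead that Step 2 is performed. Since $s+\delta\le\beta w^2/4$ and $\|q\|\ge w$,
$$\psi(y)\le s+\delta-\tfrac\beta2\|q\|^2<0.$$
Apply Proposition 2.1(c) to $y$ and each of the points $\zeta\in\{z,z'\}$. As both $\psi(y)$ and $\psi(y)-s$ are negative, it gives
$$\tfrac\beta2\|\zeta-y\|^2\le(\Phi_\theta+\ell)(\zeta)\le\tfrac\beta4w^2+\tfrac\beta2\|\zeta-v_\theta\|^2.$$
Expanding the squares yields
$$\langle q,\zeta-v_\theta\rangle\ge\tfrac12\|q\|^2-\tfrac14w^2\ge\tfrac14w\|q\|. \tag{2.14}$$
For $\zeta=z$, (2.14) implies $\langle q,v-z\rangle<0$, and hence $\langle q,v-v_\theta\rangle\le0$. For $\zeta=z'$, it then implies $\langle q,z'-v\rangle\ge w\|q\|/4$. Therefore
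$$E^+\le E-\frac{w^2}{16}. \tag{2.15}$$

Both (2.13) and (2.15) preserve the bound $E\le w/4$. Under that bound, both imply $E^+\le(1-w/4)E+w^3/8$. After $n$ rounds,
$$E\le e^{-nw/4}\,\frac w4+\frac{w^2}2\le w^2.\qquad\square$$

**Theorem 2.7.** *Let $H$ be any real Hilbert space, assume* (H)*, and let $0<\varepsilon\le LD^2$. With its convex subproblems solved exactly, the method stops at an $\varepsilon$-solution of* (1.1) *after at most*
$$C\kappa^2\ln^4(2\kappa M)$$
*evaluations of $T$. Here $\kappa$ and $M$ are given by* (1.5)*, and $C$ is an absolute constant.*

*Proof.* Suppose that the stopping rule is never met. The number of stages is finite, so B$(\Delta)$ eventually fails. The last bisection produces a success $s_1$ and a failure $s_2$ with $0<s_2-s_1\le\delta$. The output at $s_1$ is a contact point of $\psi-s_1+\ell$ at which $G_\varphi>32\sigma$. By Lemma 2.5 with $b=0$, the function $\psi-s_2$ has a contact point $z'$ with $W(z')\ge12w$. By Lemma 2.6(b), B$(s_2)$ succeeds, a contradiction.

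A call of Procedure B has $O(\Lambda/w)$ rounds. Each round makes $O(\Lambda)$ calls of Procedure A, and each of these costs $O(\Lambda w/\sigma)$ evaluations. The final call costs $O(\Lambda/\sigma)$. Thus Procedure B costs $O(\Lambda^3/\sigma)$. It is called $O(\Lambda/\sigma)$ times, including the last bisection. The total is $O(\Lambda^4/\sigma^2)$, and $\sigma=1/(32\kappa)$. □

*Remark 2.8.* The number of convex subproblems obeys a bound of the same order. If $\dim H<\infty$, lower semicontinuity of $\varphi$ shows that every cluster point of the outputs as $\varepsilon\to0$ solves (1.1). In infinite dimensions an exact solution need not exist (Example 4.2).

## 3. Two Lower Bounds

In this section $\dim H=\infty$. A *deterministic method* chooses each evaluation point, and its output, as an arbitrary function of the values of $T$ already seen. We use the resisting oracle of Nemirovsky and Yudin [18] in the following form.

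**Lemma 3.1.** *Let $H_0\subset H$ be an infinite-dimensional closed subspace. Assign an operator $T_f$ to each orthonormal family $f=(f_1,\dots,f_N)$ in $H_0$. Suppose that, whenever $x\perp f_i,\dots,f_N$, the value $T_fx$ is determined by $x,f_1,\dots,f_i$. Then, for every deterministic method making fewer than $N$ evaluations, there is an $f$ for which the output is orthogonal to $f_N$.*

*Proof.* Add dummy queries if necessary, and regard the output as the $N$th query. When the query $x^i$ is made, choose a unit vector $f_i\in H_0$ orthogonal to $x^1,\dots,x^i$ and to $f_1,\dots,f_{i-1}$. All later vectors will also be orthogonal to $x^i$, so the answer is already determined and stays consistent with the later choices. □

By rescaling, each of the next two statements depends on $L,D,\varepsilon$ only through $\kappa$.

**Theorem 3.2.** *Let $\dim H=\infty$, let $\varphi$ be the indicator of a closed ball of diameter $D$, and let $\kappa$ be sufficiently large. Suppose that a deterministic method finds an $\varepsilon$-solution for every quasimonotone $L$-Lipschitz $T$ with $\sup\|Tx\|\le LD$. Then it needs at least $c\kappa^2/\ln^2\kappa$ evaluations in the worst case, where $c>0$ is an absolute constant.*

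*Proof.* Let $K$ be the unit ball, $N\ge2$, and $\alpha=1/(2\sqrt N\ln N)$. For an orthonormal family $f$ define
$$a_i(x)=e^{-\langle x,f_i\rangle/\alpha},\qquad q_i=\min\Big\{a_i,\Big(1-\sum_{j<i}a_j\Big)_+\Big\},\qquad q=\sum_{i=1}^Nq_if_i,\qquad T=-\frac q{\|q\|}.$$
The operator is well defined because $q_1>0$.

Write $q_i=\omega_ia_i$. The vector $\omega(x)$ has the form $(1,\dots,1,\theta,0,\dots,0)$ with $0<\theta\le1$, so any two such vectors are comparable. Also $\sum q_i\le1$, with equality unless every $\omega_i$ equals $1$. Given two points, label them so that $\omega(x)\le\omega(y)$, and consider the convex function $g=\sum\omega_i(x)a_i$. If $\omega(x)\ne\omega(y)$, then $g(y)\le1=g(x)$. If $\omega(x)=\omega(y)$, we may assume $g(y)\le g(x)$ by symmetry. Since $Tx$ is a positive multiple of $\nabla g(x)$, we get $\langle Tx,y-x\rangle\le0$. Thus $T$ is quasimonotone.

The map $q$ is locally Lipschitz. At each point its coordinates are either $(a_1,\dots,a_N)$ or $(a_1,\dots,a_{i-1},1-\sum_{j<i}a_j,0,\dots,0)$ for some $i$. Differentiating along a line of unit speed and using the Cauchy–Schwarz inequality, we get $\|\dot q\|\le2\|q\|/\alpha$ almost everywhere. Hence $T$ is $(2/\alpha)$-Lipschitz.

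If $x\perp f_i$, then $a_i=1$ and $q_j=0$ for $j>i$. Lemma 3.1 therefore applies. If $x\perp f_N$, then $\sum q_i=1$, so $\|q\|\ge N^{-1/2}$. Since $q_i\le a_i$,
$$\langle q,x\rangle\le\alpha\sum_iq_i\ln(1/q_i)\le\alpha\ln N.$$
For such $x\in K$ it follows that $G_\varphi(x)=1-\langle q,x\rangle/\|q\|\ge\frac12$. Thus $N$ evaluations are needed for $\varepsilon=\frac14$, that is, for $\kappa=64\sqrt N\ln N$. □

The proof of Theorem 2.7 uses the values of $\varphi$ to measure progress. A general monotone operator has no such potential, and the next theorem shows that no method can compensate for this. The proof hides a long path, as in [12]. The path is built from the dyadic decomposition familiar from the Rademacher–Menshov theorem.

**Theorem 3.3.** *Let $\dim H=\infty$, let $K$ be the closed ball of diameter $D$ centered at $0$, and let $\kappa$ be sufficiently large. There is a strongly monotone linear operator $B$ with $\|B\|\le L$ that has the following property. Suppose that a deterministic method, knowing $B$, finds $u\in K$ with*
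$$\langle Tu+Bu,v-u\rangle\ge-\varepsilon,\qquad\forall v\in K, \tag{3.1}$$
*for every quasimonotone $L$-Lipschitz $T$ with $\sup\|Tx\|\le LD$. Then it needs at least $\exp(c\kappa^{1/4})$ evaluations in the worst case, where $c>0$ is an absolute constant.*

*Proof.* Let $k\ge1$, $N=2^k$, and
$$R=\sqrt{k+1},\qquad\eta=\frac1{20R^2},\qquad\varrho=\frac1{1000R}.$$
We take $K$ to be the ball of radius $2R$.

*The construction.* Number the leaves of a complete binary tree of depth $k$ as $1,\dots,N$ from left to right. To each internal node $\nu$ assign two vectors $p_\nu,q_\nu$, all of these vectors being orthonormal. Let $H_0$ be their orthogonal complement. Define a skew operator $Q$ by $Qp_\nu=q_\nu$, $Qq_\nu=-p_\nu$, and $Q|_{H_0}=0$. Put $B=Q+\eta I$, so that $\|B\|\le2$.

Let $f$ be an orthonormal family of $N$ vectors in $H_0$. Form $\gamma_i$ by adding to $f_i$ one vector for each internal ancestor $\nu$ of leaf $i$: the vector $p_\nu$ if $i$ is in the left subtree of $\nu$, and $q_\nu$ otherwise. Then
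$$\|\gamma_i\|=R,\qquad0\le\langle\gamma_i,\gamma_j\rangle\le R^2,\qquad\langle Q\gamma_i,\gamma_j\rangle=\operatorname{sign}(j-i). \tag{3.2}$$
In the last identity only the lowest common ancestor contributes. Put $\gamma_0=0$, interpolate linearly to obtain $\gamma:[0,N]\to H$, and let $\Gamma$ be the image. Define
$$\ell_s(x)=\langle B\gamma(s),x-\gamma(s)\rangle,\qquad\tau(x)=\min\{s\in[1,N]:\ell_s(x)\le0\},$$
with $\tau(x)=N$ if the set is empty. Finally, set
$$\chi(x)=2\Big(1-\frac{\operatorname{dist}(x,\Gamma)}\varrho\Big)_+,\qquad Tx=-\chi(x)\,B\gamma(\tau(x)). \tag{3.3}$$

*Quasimonotonicity.* If $\tau(x)=\tau(y)$, then $Tx$ and $Ty$ are nonnegative multiples of one vector. If $s=\tau(x)<\tau(y)$, then $\ell_s(x)\le0<\ell_s(y)$, so $\langle Tx,y-x\rangle\le0$. In neither case can $\langle Tx,y-x\rangle$ and $\langle Ty,x-y\rangle$ both be positive.

*Lipschitz continuity.* Let $U_t$ be the open ball of radius $\varrho$ about $\gamma(t)$, and let $x\in U_t$. If $t<\frac12$, then $\ell_1(x)\le-\frac1{40}+2R\varrho<0$, so $\tau=1$ on $U_t$.

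If $t\ge\frac12$, choose an integer $j\ge1$ with $|t-j|\le\frac12$, and put $I_j=[j-1,j+1]\cap[1,N]$. By (3.2), the piecewise linear function $s\mapsto\langle Q\gamma(s),\gamma(t)\rangle$ on $[1,N]$ is at least $\frac12$ for $s\le j-1$, is at most $-\frac12$ for $s\ge j+1$, and has slope at most $-\frac12$ on $I_j$. The difference between $\ell_s(x)$ and this function is
$$\eta\langle\gamma(s),\gamma(t)-\gamma(s)\rangle+\langle B\gamma(s),x-\gamma(t)\rangle.$$
The difference and its slope in $s$ are both bounded in absolute value by $3\eta R^2+4R\varrho<\frac14$. Hence
$$\ell_s(x)>0\ \ (s\le j-1),\qquad\ell_s(x)<0\ \ (s\ge j+1),\qquad\partial_s\ell_s(x)\le-\tfrac14\ \text{ a.e. on }I_j. \tag{3.4}$$
Thus $\tau$ maps $U_t$ into $I_j$. If $x,x'\in U_t$ and $s=\tau(x)<s'=\tau(x')$, then $\ell_s(x)\le0\le\ell_{s'}(x')$, and therefore
$$\tfrac14(s'-s)\le\ell_s(x')-\ell_{s'}(x')\le\ell_s(x')-\ell_s(x)\le2R\|x-x'\|.$$
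So $\tau$ is $8R$-Lipschitz on every $U_t$. The function $\chi$ is $2000R$-Lipschitz, and $B\gamma$ is $4R$-Lipschitz with norm at most $2R$. Consequently $T$ is $5000R^2$-Lipschitz on every $U_t$. Since $\|Tx\|\le2R\chi(x)$, the operator is continuous everywhere and vanishes outside these balls. It is therefore $L$-Lipschitz on $H$ with $L=5000R^2$, and $\sup\|Tx\|\le4R\le LD$.

*The hypothesis of Lemma 3.1.* Let $x\perp f_i,\dots,f_N$. Since $\langle\gamma(t),f_j\rangle=(1-|t-j|)_+$, the inclusion $x\in U_t$ forces $t<i-1+\varrho$. Thus $\chi(x)$ is determined by $\gamma|_{[0,i]}$. If $\chi(x)>0$, the preceding step gives $\ell_1(x)<0$ or $\ell_i(x)<0$. Then $\tau(x)\le i$, and $Tx$ is also determined by $\gamma|_{[0,i]}$.

*No point of $K$ orthogonal to $f_N$ satisfies* (3.1). Let $x$ be such a point, and abbreviate $\chi=\chi(x)$ and $\tau=\tau(x)$. Then $Tx+Bx=Be$, where $e=x-\chi\gamma(\tau)$. We claim that
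$$\|e\|>\xi:=\frac{\varrho}{400R^2}.$$
If $\chi=0$, then $\|e\|=\|x\|\ge\varrho$ because $0\in\Gamma$. Suppose that $\chi>0$ and $\|e\|\le\xi$. By the previous step, the set defining $\tau$ is nonempty, so
$$\ell_\tau(x)=\langle B\gamma(\tau),e\rangle+(\chi-1)\eta\|\gamma(\tau)\|^2\le0,$$
with equality if $\tau>1$. By (3.2), $\eta\|\gamma(\tau)\|^2\ge\frac1{40}$. Hence $\chi\le1+80R\xi$, and $|\chi-1|\le80R\xi$ if $\tau>1$. The path $\Gamma$ contains both $\gamma(\tau)$ and the segment $[0,\gamma_1]$. In either case, then, $\operatorname{dist}(x,\Gamma)\le\xi+80R^2\xi<\varrho/4$. This gives $\chi>\frac32$, a contradiction.

The claim implies $\|Be\|\ge\eta\xi$. If $\chi>0$, then $\|x\|\le\frac32R$. If $\chi=0$, then $\langle Be,x\rangle=\langle Bx,x\rangle\ge0$. In both cases,
$$\sup_{v\in K}\langle Be,x-v\rangle=\langle Be,x\rangle+2R\|Be\|\ge\tfrac12R\eta\xi>10^{-8}R^{-4}.$$

By Lemma 3.1, at least $2^k$ evaluations are needed for $\varepsilon=10^{-8}R^{-4}$. For this accuracy, $\kappa$ is an absolute constant times $R^8=(k+1)^4$. The theorem follows. □

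*Remark 3.4.* Suppose that $B$ is monotone and self-adjoint with $\|B\|\le L$, and take $\varphi(x)=\frac12\langle Bx,x\rangle$ on $K$. Any $\varepsilon/(2\kappa)$-solution $u$ of (1.1) satisfies (3.1), as one sees by using the point $u+(v-u)/\kappa$ in (1.2). Theorem 2.7 then gives a polynomial bound. The obstruction in Theorem 3.3 thus comes from the skew part of $B$.

## 4. Two Counterexamples

Let $J=(I+\rho\,\partial\varphi)^{-1}$ and $R(u)=u-J[u-\rho TJ[u-\rho Tu]]$. The extragradient method and Noor's scheme [4], as stated in [2], are respectively
$$u^{k+1}=u^k-R(u^k),\qquad\qquad(I+\rho T)u^{k+1}=(I+\rho T)u^k-\gamma R(u^k), \tag{4.1}$$
with $\rho>0$ and $0<\gamma<2$. The counterexample in [2] uses a large step, for which $R$ has zeros that are not solutions. Under (H), the difficulty persists for small steps.

*Example 4.1.* Let $K$ be the closed unit disc in $\mathbb R^2$. On $K$ define
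$$\varphi(x)=x_1,\qquad Tx=\frac2{2-x_1}\,(-1-x_2,\ x_1).$$
The operator $T$ is Lipschitz. It is pseudomonotone, being the product of a positive function and a monotone operator. Problem (1.1) is the VI on $K$ for
$$Fx=Tx+(1,0)=\frac2{2-x_1}Ax,\qquad A=\begin{pmatrix}-1/2&-1\\1&0\end{pmatrix}.$$
For $x\ne0$ we have $\langle Ax,(-x_2,x_1)\rangle=\|x\|^2+x_1x_2/2>0$, so $0$ is the only solution. Any point satisfying (1.4) would be a solution. Since $\langle Ax,x\rangle=-x_1^2/2$, condition (1.4) fails.

The eigenvalues $\xi$ of $A$ satisfy $|\xi|=1$ and $\operatorname{Re}\xi=-\frac14$. The derivative of the extragradient map at $0$ has eigenvalues $1-\rho\xi+\rho^2\xi^2$, and for every $\rho>0$,
$$|1-\rho\xi+\rho^2\xi^2|^2=1+\tfrac\rho4(2-3\rho+2\rho^2)+\rho^4>1.$$
For Noor's scheme, which is well defined near $0$, the eigenvalues are
$$1-\gamma\rho\xi\,\frac{1-\rho\xi}{1+\rho\xi}.$$
Their real part is $1+\gamma\rho(\frac14+O(\rho))$, which exceeds $1$ for all small $\rho$. The solution is therefore a repelling fixed point of the first iteration for every step size, and of the second for every small step size. In these cases a sequence generated by (4.1) can converge to the solution only by landing on it exactly.

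The last example explains why Theorem 2.7 concerns approximate solutions.

*Example 4.2.* Let $H=\ell^2$, $K=\{x:x_n\ge0,\ \sum x_n\le1\}$, and $b=(2^{-n})_{n\ge1}$. On $K$ define
$$\varphi(x)=\sum_n(b_n+b_n^2)x_n,\qquad Tx=-\frac2{1+2\|x\|}\,b.$$
Then (H) holds, and $T$ is pseudomonotone. A solution $u$ of (1.1) would minimize
$$\sum_n\big(b_n^2-(s-1)b_n\big)x_n$$
over $K$, where $s=2/(1+2\|u\|)$. If $s\le1$, all coefficients are positive, so $u=0$ and $s=2$. If $s>1$, the least coefficient is negative and is attained at no more than two indices. Then $\|u\|\ge1/\sqrt2$, so $s<1$. Both cases are contradictory. Hence (1.1) has no solution, although Theorem 2.7 produces an $\varepsilon$-solution for every $\varepsilon>0$.
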